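# Sharp Exponents for Dynamic Watermarking of Generic Finite Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic watermarking spends control performance to expose false sensor reports. We determine the exponents of this trade-off for finite Markov decision processes with positive transition probabilities that satisfy a generic nondegeneracy condition. The attacker has unlimited memory, sees the true states, and learns each action one step late. Suppose the controller may leave its optimal policy on a fraction $\rho$ of the steps and must detect any attack that falsifies a fraction $\varepsilon$ of the reports. For small $\rho$ and $\varepsilon$, the optimal detection time is $\rho^{-1}\varepsilon^{-2}\max(\rho,\varepsilon)^{2-2/\bar\sigma+o(1)}$, where $\bar\sigma\in(0,1]$ measures how strongly a lie can be amplified undetectably through the feedback loop. The usual square-root law is the case $\bar\sigma=1$. Every value in $(0,1)$ also occurs, even against attackers who never see an action, and arbitrarily small values occur on open sets of plants. An explicit family shows a phase transition in the watermark strength.

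## I. Introduction

A networked controller acts on sensor reports that it cannot check directly. Dynamic watermarking gives an indirect check. The controller randomizes its actions privately and tests whether the reports respond as the plant would. A designer then needs to know how three quantities are related: the control performance given up, the amount of false data that can pass unnoticed, and the time needed for detection.

There is a natural guess. Falsifying a fraction $\varepsilon$ of the reports should perturb their law by order $\varepsilon$, so each watermarked step should yield evidence of order $\varepsilon^2$. If a fraction $\rho$ of the steps is watermarked, detection should take about $1/(\rho\varepsilon^2)$ steps. With a fixed watermark, about $\sqrt T$ false reports could then be hidden in $T$ steps. This paper shows that the guess can be wrong by an arbitrarily large power of $\varepsilon$, and finds the correct law for generic finite plants.

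### A. Related Work

Watermarking was introduced against replay attacks on linear systems [2]. Satchidanandan and Kumar [3] showed, for classes of linear systems, that any attack passing their tests has zero distortion power; see also [4]. Naha et al. [5] reduce the control cost by switching the watermark on with a threshold rule. Our upper bound uses a switch of a similar kind.

Tang, Song and Gupta [1] brought watermarking to finite Markov decision processes (MDPs). They treat stationary attacks with two steps of memory, bound the delay of a CUSUM test by an attack-dependent divergence, and show that the control loss is linear in the watermark strength to first order. They study the relation between strength and delay numerically. Their bound is not uniform over attacks and does not involve the amount of falsification. Rani and Franceschetti [6] consider MDP attackers who must learn the model.

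Stealthy attacks on the actuator of an MDP are studied in [7], [8]. The closest quantitative result is the square-root law of Santi, Chen and Gündüz [8]: under a fixed divergence budget, an actuator attack gains $O(\sqrt T)$ in $T$ steps. Sensor attacks differ because the detector never sees the true state. Undetectable misreporting also appears in Byzantine relaying [9] and sender–receiver games [10].

Our proofs use several classical ideas: comparison of experiments [11], cancellation of convex sets [12], Hoffman's error bound [13], Hellinger tests against convex alternatives [14], and the sequence form of a game [15]. Our exponent is a controlled analogue of Kesten's tail exponent [16].

### B. Contribution of the Paper

Under Assumption 1 below, we attach an *amplification exponent* to each stationary policy. We prove that it determines the exponent of the detection time, both for a given stationary watermark (Theorem 2) and for the best controller under a loss budget (Theorem 3). We compute it for a family of plants in which it takes every value in $(0,1)$ (Theorem 5), and show that small values persist under perturbation (Theorem 6).

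The upper bounds cover all attacks in our model, including those of [1]. The general lower bounds use the attacker's delayed knowledge of the actions. For the plants of Theorem 5 that knowledge is unnecessary.

### C. Outline

Section II gives the model. Section III defines the exponent and treats stationary watermarks. Section IV gives the trade-off with control loss, Section V the examples, and Section VI the remaining questions. The appendices contain the proofs.

### D. Notations

The point mass at $y$ is $\delta_y$, and $|\mu|$ is the total mass of a measure $\mu$. Positive constants $c,C$ may change from line to line. They may depend on the plant, the reference policy and the exponent $s$, but not on $\rho,\varepsilon,\alpha,T$ or the attack.

## II. Problem Formulation

The state set $\mathcal X$ and action set $\mathcal A$ are finite, each with at least two elements. The transition kernel is $R(x'|x,a)$. The following assumption holds throughout.

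**Assumption 1.**

1. $r:=\min R(x'|x,a)>0$.
2. For all $x,y$ and all $x'\ne y'$, the vectors $R(x'|x,\cdot)$ and $R(y'|y,\cdot)$ in $\mathbb R^{\mathcal A}$ are not proportional.

Such kernels form an open set of full measure.

The controller receives reports $Y_t$. It chooses $A_t$ from the history $H_t=(Y_0,A_0,\dots,A_{t-1},Y_t)$ and private randomness. Without an attack, $Y_t=X_t$, and we write $\mathbb P_0,\mathbb E_0$. Statements about control loss also use the next assumption.

**Assumption 2.** The average-cost problem has a unique optimal stationary policy $\gamma^*$, which is therefore deterministic.

A *departure* is a step with $A_t\ne\gamma^*(Y_t)$. Let $D_T$ count the departures in $T$ steps. By the Bellman equation, the expected excess cost without attack is the expected sum of the action gaps plus $O(1)$. A gap is positive exactly at a departure. Hence $\mathbb E_0D_T$ measures the control loss up to constant factors and a bounded term.

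### A. The Attack Model

An *attack* chooses $Y_{t+1}$ from $X_0,\dots,X_{t+1}$, the history $H_t$ and private randomness. Thus it knows $A_0,\dots,A_{t-1}$ but not $A_t$. It may be designed with full knowledge of the plant, controller and detector, and may start and stop at any time. It is *blind* if it never uses the actions, as in [1]. Unless stated otherwise, $X_0=Y_0$.

### B. Detection Criteria

Let $F_T=\#\{1\le t\le T:Y_t\ne X_t\}$. A *scheme* is a controller together with an alarm rule based on $H_T$ and the controller's randomness. It is *$(T,\varepsilon,\alpha)$-secure* if

$$\mathbb P_0(\text{alarm})\le\alpha,\qquad \mathbb P(\text{no alarm},\ F_T\ge\varepsilon T)\le\alpha\quad\text{for every attack}.$$

Let $T_\gamma(\varepsilon,\alpha)$ be the least $T_0$ such that a secure scheme with the stationary controller $\gamma$ exists for all $T\ge T_0$. Define $T^*(\rho,\varepsilon,\alpha)$ in the same way, allowing any controller with $\mathbb E_0D_T\le\rho T$.

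## III. Change Detection with a Stationary Watermark

We need to consider attacks that are already under way. An attack *from $(y,b)$* starts with $Y_0=y$ and $X_0\sim b$. Its *mismatch measure* and *mismatch* are

$$\mu_t(x)=\mathbb P(X_t=x\mid H_t)\,\mathbf 1\{x\ne Y_t\},\qquad M_t=|\mu_t|.$$

These functions of the history do not depend on the controller. The attack is *$k$-stealthy* if

$$\mathbb P(Y_{t+1}=y'\mid H_t,A_t=a)=R(y'|Y_t,a)$$

for all $t<k$, all histories and all actions. It is *stealthy* if this holds for every $k$. No watermark can detect a stealthy attack.

A stealthy attack cannot create mismatch from nothing (Lemma 7), but it may enlarge a mismatch that is present. For a stationary policy $\gamma$, $K\ge1$ and $s>0$, put

$$f(K)=\sup_{\text{stealthy}}\mathbb P^\gamma\Big(\sup_tM_t\ge KM_0\Big),\qquad \Lambda_N(s)=\sup_{N\text{-stealthy}}\frac{\mathbb E^\gamma M_N^s}{M_0^s}.$$

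Both suprema range over all starting points with $M_0>0$, and $\sup\emptyset=0$.

**Lemma 1.** The amplification exponent

$$\sigma(\gamma)=\lim_{K\to\infty}\frac{-\log f(K)}{\log K}\in(0,\infty]$$

exists. If it is finite, then $f(K)\ge cK^{-\sigma(\gamma)}$ for all $K\ge1$. For $s\in(0,1]$, the following are equivalent: $s<\sigma(\gamma)$; $\Lambda_N(s)<1$ for some $N$; $\Lambda_N(s)\to0$.

*Proof:* See Appendix A. ∎

Write $\bar\sigma=\min(\sigma,1)$.

**Theorem 2.** Under Assumption 1, let $\gamma$ be a stationary policy that gives every action positive probability in every state. Let $\sigma=\sigma(\gamma)$, and let $s\in(0,1]$ satisfy $s<\sigma$. For all sufficiently small $\varepsilon$ and all $\alpha\le1/8$,

$$c\,\varepsilon^{-2/\bar\sigma}\le\frac{T_\gamma(\varepsilon,\alpha)}{\log(1/\alpha)}\le C\,\varepsilon^{-2/s}.$$

*Proof:* See Appendices B and C. ∎

If $\sigma>1$, both bounds have order $\varepsilon^{-2}$. If $\sigma<1$, the attacker can hide order $T^{1-\sigma/2}$ false reports from every detector. It repeatedly plants a very small mismatch, at a statistical cost quadratic in its size, and then enlarges the mismatch at no further cost.

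## IV. Performance Loss and the Optimal Trade-off

Define

$$\Psi_s(\rho,\varepsilon)=\rho^{-1}\varepsilon^{-2}\max(\rho,\varepsilon)^{2-2/s}.$$

**Theorem 3.** Under Assumptions 1 and 2, let $\sigma=\sigma(\gamma^*)$, and let $s\in(0,1]$ satisfy $s<\sigma$. For all sufficiently small $\rho,\varepsilon$ and all $\alpha\le1/8$,

$$c\,\Psi_{\bar\sigma}(\rho,\varepsilon)\le\frac{T^*(\rho,\varepsilon,\alpha)}{\log(1/\alpha)}\le C\,\Psi_s(\rho,\varepsilon).$$

*Proof:* See Appendices B and C. ∎

For $\rho\le\varepsilon$, the detection time is $\rho^{-1}\varepsilon^{-2/\bar\sigma+o(1)}$. In particular, take $\rho=\varepsilon$ and fix $\alpha$. At the horizon $T=T^*$, the allowed numbers of departures and false reports are both $T^{2/(2+\bar\sigma)+o(1)}$.

For $\rho>\varepsilon$, the controller can afford to interrupt amplification on rare histories. With any fixed budget, an adaptive watermark therefore restores the order $\varepsilon^{-2}$ as $\varepsilon\to0$. A stationary watermark with $\sigma<1$ cannot achieve this order.

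The upper bound also has a sequential form.

**Corollary 4.** In the setting of Theorem 3, for each $\Gamma\ge1$ there is a controller with long-run departure rate at most $\rho$ without attack, and a CUSUM rule with mean time to false alarm at least $\Gamma$, with the following property. Take any attack and any fixed interval of $T\ge C\Psi_s\log(\Gamma/\alpha)$ steps. The probability that the interval contains at least $\varepsilon T$ false reports and no alarm is raised by its end is at most $\alpha$.

*Proof:* See Appendix B. ∎

## V. Plants That Violate the Square-Root Law

### A. System Model

The *ladder plant* has states $(\ell,d,w)\in\{1,2,3\}\times\{1,2\}\times\{\pm1\}$ and actions $(a',a'')\in\{1,2\}\times\{\pm1\}$. We call $\ell$ the level. Fix a positive probability vector $P^-=(p_1,p_2,p_3)$ and numbers

$$0<\delta<p_1,\qquad \tfrac12<\omega_0<1,\qquad 0<q<\tfrac13,\qquad \frac{1+3q}{1-3q}\le1+\frac{p_3}{\delta}.$$

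Put $P^+=(p_1-\delta,p_2,p_3+\delta)$. From level $\ell$, the next state $(\ell',d,w)$ is drawn in three stages:

1. $d=a'$ with probability $\omega_0$.
2. $\ell'\sim P^+$ if $\ell>d$, and $\ell'\sim P^-$ otherwise.
3. The sign $w$ has mean $q\ell'a''$.

The likelihood vector of a transition, up to scale, determines $d$ and $\ell'w$. Hence Assumption 1 holds.

Let $\gamma^*$ choose $a'=\min(\ell,2)$ and $a''=1$. It is the unique optimum for the cost $\mathbf 1\{a\ne\gamma^*(x)\}$. We use the watermark of [1], namely $\gamma_\beta=(1-\beta)\gamma^*+\beta\nu$, with $\nu$ uniform. Set $\omega=(1-\beta)\omega_0+\beta/2$ and

$$\lambda(s)=\delta^s\max_{0\le\zeta\le1}\Big[p_1^{1-s}\big(\omega+(1-\omega)\zeta^s\big)+\omega\,p_2^{1-s}(1-\zeta)^s\Big].\tag{1}$$

### B. Results and Discussion

**Theorem 5.** The ladder plant has the following properties.

1. If $2\delta\omega<1$, then $\sigma(\gamma_\beta)>1$. If $2\delta\omega>1$, then $\sigma(\gamma_\beta)$ is the unique root of $\lambda(s)=1$ in $(0,1)$.
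2. As the parameters vary, $\sigma(\gamma^*)$ takes every value in $(0,1)$.
3. Theorem 2 for $\gamma_\beta$ with $\beta>0$, and Theorem 3, remain true when only blind attacks are allowed.

*Proof:* See Appendix D. ∎

The attacker exchanges one lie "3 reported as 1" for the two lies "3 as 2" and "2 as 1", without changing the law of the reports. The controller responds differently to the two reports, and each response tends to stretch the corresponding gap back to two levels.

If $2\delta\omega_0>1$, the critical watermark strength is

$$\beta_c=\frac{2\delta\omega_0-1}{\delta(2\omega_0-1)}\in(0,1).$$

The square-root law holds for $\beta>\beta_c$ and fails for $0<\beta<\beta_c$. For example, $P^-=(0.8,0.19,0.01)$, $\delta=0.75$ and $\omega_0=0.9$ give $\beta_c=7/12$ and $\sigma(\gamma^*)\approx0.32$. A weak stationary watermark then needs more than $\varepsilon^{-6}$ steps as $\varepsilon\to0$.

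The failure does not depend on the special structure of the ladder.

**Theorem 6.** For every $s\in(0,1)$, there are a cost function and a nonempty open set of kernels on six states and two actions that satisfy Assumptions 1 and 2 and have $\sigma(\gamma^*)\le s$.

*Proof:* See Appendix E. ∎

## VI. Conclusion

For generic finite plants and attackers who learn the actions one step late, one exponent governs the trade-off among control loss, falsification and detection time. Several questions remain. When $\sigma\le1$, our bounds match in exponent but not up to constants. We do not treat kernels with zeros, or identify the exponent of a general plant against blind attackers. Our schemes come from a minimax argument, and we do not show that they can be computed efficiently.

## Appendix A: Stealthy Attacks and Proof of Lemma 1

We first describe attacks by linear constraints. For a history $h$ of length $t$, let $z(h,x)$ be the probability of its reports together with $X_t=x$, when its actions are applied in open loop. Put $z(h)=\sum_xz(h,x)$. Let $\xi(h,x,x',y')$ be $z(h,x)$ times the probability of reporting $y'$ given $h$, $X_t=x$ and $X_{t+1}=x'$. Then

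$$\sum_{y'}\xi(h,x,x',y')=z(h,x),\qquad z((h,a,y'),x')=\sum_x\xi(h,x,x',y')R(x'|x,a).\tag{2}$$

Conversely, every nonnegative solution that starts from a probability vector $b$ defines an attack. So the $k$-step attacks with initial report $y$ form a polytope, with $b$ among the variables.

Under any controller, the posterior of $X_t$ is $z(h,\cdot)/z(h)$. Conditioning on $h$ gives an attack from that posterior. Let $(z^\circ,\xi^\circ)$ describe truthful reporting from $\delta_y$. An attack is $k$-stealthy exactly when $z(h)=z^\circ(h)$ for all $h$ of length $k$. A superscript $u$ denotes independent uniform actions.

**Lemma 7.** There are $I:\mathcal X\to\mathbb R$ and $B\ge2$ such that every $k$-stealthy attack satisfies, for $t<k$:

1. $M_{t+1}\le C\sum_x\mu_t(x)(I(x)-I(Y_t))\le BM_t$ on every history.
2. $\mathbb P(M_{t+1}>0)\le(1-r)^t$ under every controller.
3. $\mathbb E^uM_{t+1}\le C(1-r)^tM_0$.

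*Proof:* Let $\bar R$ be the average of $R$ over actions. Define

$$v(x,x')=\frac{R(x'|x,\cdot)}{\bar R(x'|x)},\qquad I(x)=\sum_{x'}\bar R(x'|x)\|v(x,x')\|^2.$$

By (2), one step of stealth from $(y,b)$ says

$$\mathbb E^u[v(X_0,X_1)\mid Y_1]=v(y,Y_1).\tag{3}$$

Therefore

$$\mathbb E^u\|v(X_0,X_1)-v(y,Y_1)\|^2=\sum_xb(x)I(x)-I(y).$$

By Assumption 1, the left side is at least $c\,\mathbb E^uM_1$. Each pair $(A_0,Y_1)$ has probability at least $r/|\mathcal A|$, which gives part 1.

By part 1, zero mismatch is absorbing, and it is reached one step after any report that maximizes $I$. Each step produces such a report with probability at least $r$. This gives part 2.

Under uniform actions, both $X$ and $Y$ are Markov chains with kernel $\bar R$. Their laws at time $t$ differ by at most $(1-r)^tM_0$ in total variation. Part 1 gives $\mathbb E^uM_{t+1}\le C\,\mathbb E^u[I(X_t)-I(Y_t)]$, and part 3 follows. ∎

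Call $b$ *$k$-viable at $y$* if there is a $k$-stealthy attack from $(y,b)$. This is a closed condition. By compactness, if it holds for every $k$, there is a stealthy attack from $(y,b)$.

**Lemma 8.**

1. If $b$ has mismatch measure $\mu\ne0$ at $y$, its $k$-viability depends only on $\mu/|\mu|$.
2. Let $c_0=(1+B/r)^{-1}$ and $\kappa>0$. Suppose an attack is stealthy up to a stopping time $\tau\ge1$ of $(H_t)$, and $\kappa M_t\le c_0$ whenever $t<\tau$. Then some attack is stealthy up to $\tau$ and has mismatch measures $\kappa\mu_t$ for $t\le\tau$.

*Proof:* Let $\mathcal Z(b)$ be the compact convex set of arrays $(z(h))$, over histories of length $k$, that are attainable from $b$. Since the attacker knows $X_0$, we have $\mathcal Z(b)=\sum_xb(x)\mathcal Z(\delta_x)$.

The belief $b$ is $k$-viable if and only if $\mathcal Z(\delta_y)\subseteq\mathcal Z(b)$. Indeed, $z^\circ\in\mathcal Z(\delta_y)$. Conversely, the output of a $k$-stealthy attack can be used internally as the state sequence for any attack from $\delta_y$.

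With $M=|\mu|$, the inclusion reads

$$(1-M)\mathcal Z(\delta_y)+M\mathcal Z(\delta_y)\subseteq(1-M)\mathcal Z(\delta_y)+M\mathcal Z(\mu/M).$$

Subtracting support functions shows that it is equivalent to $\mathcal Z(\delta_y)\subseteq\mathcal Z(\mu/M)$. This proves part 1.

For part 2, take $(z^\circ,\xi^\circ)+\kappa((z,\xi)-(z^\circ,\xi^\circ))$. It satisfies (2) and the stealth equations. The only entries of $\xi$ that could become negative have the form $\xi(h,y_t,x',x')$. The original attack lies at the next step with probability at most $BM_t$, so

$$\xi(h,y_t,x',x')\ge z^\circ(h)\,(1-M_t-BM_t/r).$$

Since $\xi^\circ(h,y_t,x',x')=z^\circ(h)$, the new entry is nonnegative when $\kappa M_t\le c_0$. ∎

*Proof of Lemma 1:* When $M_t$ first reaches $K_1M_0$, it is at most $BK_1M_0$. Thus $f(BK_1K_2)\le f(K_1)f(K_2)$. The function $g(x)=\log f(e^x/B)$ is therefore subadditive and nonincreasing on $[\log B,\infty)$. Fekete's lemma gives $\lim g(x)/x=\inf g(x)/x=-\sigma$, and hence $f(K)\ge(BK)^{-\sigma}$. Lemma 7 gives $f(B^t)\le(1-r)^{t-1}$, so $\sigma>0$.

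Suppose $\Lambda_N(s)<1$. Since $M_N\le B^NM_0$, we also have $\Lambda_N(s')<1$ for some $s'>s$. Then $(M_{kN}^{s'})_k$ is a supermartingale under every stealthy attack. The maximal inequality gives $f(K)\le(B^N/K)^{s'}$, so $s<\sigma$.

Now suppose $s<\sigma$. For any $s'\in(s,\sigma)$, the variables $\sup_tM_t/M_0$ are uniformly bounded in $L^{s'}$. By Hölder's inequality and Lemma 7(2), there is an $n$ with $\mathbb E^\gamma M_n^s\le M_0^s/4$ for all stealthy attacks.

We claim that for some $L\ge n$, all $L$-stealthy attacks satisfy $\mathbb E^\gamma M_n^s\le M_0^s/2$. Otherwise take a counterexample for each $L$. By Lemma 8, we may rescale its first $n$ steps so that $M_0=c_0B^{-n}$, and its beliefs at time $n$ remain $(L-n)$-viable. A subsequence has a common initial report and converges in the $n$-step polytope. The limiting beliefs at time $n$ are $k$-viable for every $k$. So the limit extends to a stealthy attack with $\mathbb E^\gamma M_n^s\ge M_0^s/2$, a contradiction.

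Iterating the claim gives $\Lambda_N(s)\le2^{-\lfloor(N-L)/n\rfloor}B^{L+n}\to0$. ∎

## Appendix B: Upper Bounds and Proof of Corollary 4

Let $\gamma$ be the policy in Theorem 2, or $\gamma^*$ in Theorem 3. By Lemmas 1 and 7, we can fix $N$ such that $\Lambda_N(s)\le1/4$ and every $N$-stealthy attack has $\mathbb E^uM_N\le4^{-1/s}M_0$.

For an arbitrary attack, let $\Delta=\max_h|z(h)-z^\circ(h)|$ over histories of length $N$. On histories that are impossible under the attack, set $M_t=0$ and regard the continuation as truthful.

**Lemma 9.** Every attack satisfies $M_t\le C(M_0+\Delta)$ for $t\le N$, and

$$\mathbb E^\gamma M_N^s\le\tfrac14M_0^s+C\Delta^s,\qquad \mathbb E^uM_N^p\le\tfrac14M_0^p+C\Delta^p\quad(p=s,1).$$

The expectations may be taken under either the attacked or the unattacked law of $H_N$.

*Proof:* For $\Delta=0$, use Lemma 7, the choice of $N$ and Jensen's inequality.

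Hoffman's bound [13] states that if an affine map $E$ has a zero in a polytope $\mathcal P$, then every $z\in\mathcal P$ is within $C\|E(z)\|$ of a zero in $\mathcal P$. So any attack is within $C\Delta$ of an $N$-stealthy one, possibly with a different initial belief. For small $\Delta$, all the denominators $z(h)$ are at least $r^N/2$. The mismatches of the two attacks, and their laws of $H_N$, then differ by at most $C\Delta$. Now use $(x+y)^p\le x^p+y^p$. For $\Delta$ bounded away from zero, enlarge $C$. ∎

We prove the upper bound in Theorem 3 first. Write $\Psi=\Psi_s$, and note that $\Psi\ge\varepsilon^{-2}$. Put

$$m=\max(\rho,\varepsilon),\qquad\theta=\varepsilon/m,\qquad\eta=\kappa\theta m^{1/s},\qquad\Phi(x)=C_1\theta^{1-s}x^s+x.$$

Here $C_1$ is four times the constant in Lemma 9, and $\kappa\le1$ is a constant chosen below. Since $\eta\le\theta$, we have $\Phi(\eta)\le(C_1+1)\kappa^s\varepsilon$.

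**Step 1: a response to a known attack.** Consider a window of $n=JN$ steps, divided into $J$ blocks, and a given attack from $(y,b)$. Let $\Delta_k$ be the value of $\Delta$ for its continuation at time $kN$. Both $\Delta_k$ and $M_{kN}$ are functions of $H_{kN}$.

The controller uses uniform actions in block $k$ if $M_{kN}>\theta$, or if a private coin of probability $\rho/8$ comes up. Otherwise it uses $\gamma^*$. Let $\mathbb P_1$ be the law under the attack. Under both $\mathbb P_0$ and $\mathbb P_1$, Lemma 9 gives

$$\mathbb E[\Phi(M_{(k+1)N})\mid H_{kN}]\le\tfrac12\Phi(M_{kN})+C\Phi(\Delta_k).\tag{4}$$

For a uniform block this is immediate. In any other block $M_{kN}\le\theta$, and the linear term is absorbed because $M_{kN}\le\theta^{1-s}M_{kN}^s$.

Summing (4) bounds $\mathbb E_i\sum_k\Phi(M_{kN})$ by $C(1+\mathbb E_i\sum_k\Phi(\Delta_k))$ for $i=0,1$. Also,

$$\mathbb E_1F_n=\mathbb E_1\sum_{t=1}^nM_t\le C\,\mathbb E_1\sum_k(M_{kN}+\Delta_k).$$

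If $\rho\le\varepsilon$, no block has $M_{kN}>\theta$. Otherwise $\theta=\varepsilon/\rho$, and there are at most $\theta^{-1}\sum_kM_{kN}$ such blocks. Hence

$$\mathbb E_1F_n+\frac\varepsilon\rho\mathbb E_0D_n\le\frac{\varepsilon n}8+C\Big(1+(\mathbb E_0+\mathbb E_1)\sum_k\Phi(\Delta_k)\Big).\tag{5}$$

Let $S=\sum_k\Delta_k^2$. Since $\Phi(x)\le\Phi(\eta)(1+x^2/\eta^2)$,

$$\sum_k\Phi(\Delta_k)\le J\Phi(\eta)+\min\{J\Phi(1),\ \Phi(\eta)S/\eta^2\}.$$

Choose $\kappa$ small and $J=\lceil C'/\varepsilon\rceil$ with $C'$ large, so that $C(1+2J\Phi(\eta))\le\varepsilon n/8$ in (5). We have $\eta^{-2}=\kappa^{-2}\rho\Psi$ and $J\le C\varepsilon\Psi$. Therefore

$$\mathbb E_1F_n+\frac\varepsilon\rho\mathbb E_0D_n\le\frac{\varepsilon n}4+C\varepsilon\Psi\,(\mathbb E_0+\mathbb E_1)\min(1,\rho S).\tag{6}$$

**Step 2: a score.** Let $Z=d\mathbb P_1/d\mathbb P_0$ on the history and the coins, and put $d_H=1-\mathbb E_0\sqrt Z$. In each block, the coin comes up and any given action sequence is used with probability $\rho|\mathcal A|^{-N}/8$. So the conditional Hellinger affinity of block $k$ is at most $e^{-c\rho\Delta_k^2}$.

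Successive conditioning gives $\mathbb E_0[\sqrt Ze^{c\rho S}]\le1$, and hence $c\rho\,\mathbb E_0[\sqrt ZS]\le d_H$. Since $1+Z=2\sqrt Z+(1-\sqrt Z)^2$ and $\mathbb E_0(1-\sqrt Z)^2=2d_H$,

$$(\mathbb E_0+\mathbb E_1)\min(1,\rho S)\le Cd_H.$$

The score $G=(1+\sqrt Z)/2$ satisfies $\mathbb E_0G\le1$. By convexity, $\mathbb E_1[1/G]\le1-d_H/2$. With $W=C\varepsilon\Psi\ge n$, inequality (6) becomes

$$\mathbb E_1F_n+\frac\varepsilon\rho\mathbb E_0D_n+W\big(\mathbb E_1[1/G]-1\big)\le\frac{\varepsilon n}4.\tag{7}$$

**Step 3: one response to all attacks.** Fix $y$. There are finitely many pure attacks on a window, each consisting of an initial state and a deterministic rule. Every attack is a mixture of these.

Pairs of a controller and a score $G\ge1/2$ with $\mathbb E_0G\le1$ are closed under private mixing. Their vectors of values of the left side of (7), indexed by pure attacks, therefore form a convex set. This set contains a vector with all coordinates below $\varepsilon n/3$. Otherwise a separating hyperplane would give a mixed attack contradicting (7).

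Fix such a pair for each $y$. Truthful reporting has $F_n=0$ and $\mathbb E_0[1/G]\ge1$, so the pair satisfies $\mathbb E_0D_n\le\rho n/3$.

**Step 4: repetition.** Use these pairs in consecutive windows with fresh randomness, and use $\gamma^*$ in a final incomplete window. Raise the alarm if $\prod_jG_j\ge1/\alpha$. By Markov's inequality, the false-alarm probability is at most $\alpha$.

Let $F^{(j)}$ count the false reports in window $j$. Let $\bar F_j$ be its conditional mean given the entire past, including the true states. Step 3 gives

$$\mathbb E[1/G_j\mid\text{past}]\le\exp\big((\varepsilon n/3-\bar F_j)/W\big).$$

Since $0\le F^{(j)}\le n$, we also have $\mathbb E[e^{F^{(j)}/n}\mid\text{past}]\le e^{2\bar F_j/n}$. Apply Markov's inequality to the two resulting product supermartingales. Outside an event of probability $\alpha$,

$$\sum_j\bar F_j\le\frac{\varepsilon T}3+W\Big(\sum_j\log G_j+\log\frac2\alpha\Big),\qquad\sum_jF^{(j)}\le2\sum_j\bar F_j+n\log\frac2\alpha.\tag{8}$$

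If there is no alarm, this gives $F_T\le2\varepsilon T/3+CW\log(1/\alpha)$. That is less than $\varepsilon T$ once $T\ge C\Psi\log(1/\alpha)$, which proves the upper bound in Theorem 3.

For Theorem 2, use $\gamma$ in every block and omit the term in $D_n$. Take $\theta=1$, $\eta=\kappa\varepsilon^{1/s}$ and $\Psi=\varepsilon^{-2/s}$. Every action sequence in a block has probability bounded below, so the same steps hold with $\rho$ replaced by $1$.

For Corollary 4, stop after window $i$ if $\max_{k\le i}\sum_{j=k}^i\log G_j\ge\log\Gamma$. Put $Q_0=0$ and $Q_i=(1+Q_{i-1})G_i$. Without attack, $Q_i-i$ is a supermartingale, and $Q_i\ge\Gamma$ at the alarm. Optional stopping gives the false-alarm bound. For the detection bound, apply (8) to the complete windows in the given interval; at most $2n$ steps are left over. ∎

## Appendix C: Lower Bounds in Theorems 2 and 3

For Theorem 3, put $\gamma=\gamma^*$, $m=\max(\rho,\varepsilon)$ and $\Psi=\Psi_{\bar\sigma}$. For Theorem 2, put $\rho=1$, $m=\varepsilon$ and $\Psi=\varepsilon^{-2/\bar\sigma}$. Suppose a secure scheme exists at $T=\lfloor c'\Psi\log(1/\alpha)\rfloor$. We derive a contradiction for a small constant $c'$.

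In Theorem 3 we may assume $D_T\le8\rho T$ always. When the scheme would exceed this number, let it follow $\gamma^*$ from then on and raise the alarm. The miss probability does not increase, and the false-alarm probability is at most $\alpha+1/8\le1/4$.

**The attack.** For each report $y$, fix a most likely action under $\gamma$ and call it the *expected action*. Let $p$ denote $R(\cdot|Y_t,a)$ for this action. Fix a state $y^\circ$ and a measure $\mu^\circ$ on $\mathcal X\setminus\{y^\circ\}$ of small mass $\eta$.

The attack runs in episodes. Each starts with $M_t=0$, uses no information from earlier episodes, and ends when the mismatch next equals zero.

1. *Injection.* For each $x\ne y^\circ$, report a true $x$ as $y^\circ$ with probability $\mu^\circ(x)p(y^\circ)/p(x)$, and report a true $y^\circ$ as $x$ with probability $\mu^\circ(x)$. Under the expected action, the report has law $p$. The report $y^\circ$ then gives mismatch measure $\mu^\circ$, and every other report gives mismatch at most $\eta/r$.

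2. *Amplification.* After the expected action and the report $y^\circ$, run a stealthy attack specified below.

3. *Clean-up.* After the expected action and any other report, repeat the following step. Let $\tilde p$ be the law of $X_{t+1}$ given $H_t$ and the expected action. Draw the report from $X_{t+1}$ using a maximal coupling of $\tilde p$ and $p$. We have $(1-M_t)p\le\tilde p\le p+M_t$. Under the expected action the report has law $p$, and $M_{t+1}=(1-\tilde p/p)_+(Y_{t+1})\le M_t$. This is zero for at least one report.

4. *Abort.* After an unexpected action during injection or clean-up, make the following report truthful.

During injection and clean-up, the mismatch is $O(\eta)$, and so is the probability of lying about any given new state. Thus the mismatch is also $O(\eta)$ at an abort. The conditional law of a report differs from its unattacked law only at an unexpected action and at the ensuing abort, and then by $O(\eta)$. Since $R\ge r$, the chain rule gives

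$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\rho\eta^2T\tag{9}$$

for everything the scheme observes.

At any time after injection, the episode ends within two steps with probability at least $r$. During amplification this follows from Lemma 7(2). Episode lengths therefore have uniform geometric tails. For some $c_1>0$, the first $\lceil c_1T\rceil$ episodes finish by time $T$, except with probability $e^{-cT}$.

**The case $\sigma\ge1$.** Take any $\mu^\circ$ of mass $\eta=C_2\varepsilon$, and use clean-up in place of amplification. Each injection produces a false report with conditional probability at least $r\eta$. For a large constant $C_2$, Chernoff's bound gives

$$\mathbb P_1(F_T<\varepsilon T)\le3e^{-c\varepsilon T}.\tag{10}$$

**The case $\sigma<1$.** Put

$$K=(C_2m)^{-1/\sigma},\qquad\eta=\frac{c_0\varepsilon}{mK}.$$

For small $m$ we have $K>1$. By Lemma 1, some stealthy attack multiplies its mismatch by $K$ with probability at least $cC_2m$ under $\gamma$. Since $K\eta\le c_0$, Lemma 8(2) rescales it to initial mismatch $\eta$, up to the first time the mismatch reaches $K\eta$. Lemma 8(1) gives a stealthy continuation from there. Use this attack for amplification, and take $(y^\circ,\mu^\circ)$ to be its starting point.

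Call an episode *successful* if amplification reaches $K\eta$. In Theorem 2, each episode is successful with conditional probability at least $cC_2m$. In Theorem 3, the controller agrees with $\gamma^*$ until it departs. So with at least this probability the episode is successful or contains a departure. At most $8\rho T\le8mT$ episodes contain departures. In both cases, for large $C_2$, there are at least $cC_2mT$ successes by time $T$, except with probability $2e^{-cmT}$. Here $c$ is independent of $C_2$.

At a moment of success, the report is false with probability at least $K\eta=c_0\varepsilon/m$, conditional on the history and on the true states of earlier episodes. Another Chernoff bound gives (10) for large $C_2$.

**The contradiction.** In both cases $\rho\eta^2\le C/\Psi$. Since $\Psi\ge\varepsilon^{-2}$, the right side of (10) is at most $\alpha$ for small $\varepsilon$. Security then gives $\mathbb P_1(\text{no alarm})\le2\alpha$, whereas $\mathbb P_0(\text{no alarm})\ge3/4$. By data processing and $\alpha\le1/8$,

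$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\ge\tfrac34\log\frac1{2\alpha}-\log2\ge\tfrac16\log\frac1\alpha.$$

But (9) bounds the left side by $Cc'\log(1/\alpha)$. This is impossible for small $c'$. ∎

## Appendix D: Proof of Theorem 5

**A bound for all attacks.** Consider an $N$-stealthy attack. A transition into $(\ell',d,w)$ has

$$v(a',a'')=2\,\mathbb P(d|a')\,(1+q\ell'wa'').$$

Its average over $a''$ takes only two values, according to $d$. So (3) forces $d$ to be reported truthfully. Equation (3) then says that the reported value of $\ell'w$ is the conditional mean of the true value. In particular, a reported level 3 is always true.

Let $\ell(x)$ be the level of $x$, and define

$$u_t(d)=\mathbb P(\ell(X_t)>d\mid H_t)-\mathbf 1\{\ell(Y_t)>d\}.$$

Given $H_t$, $A_t$ and the next value of $d$, the laws of the true and reported next levels differ by $\delta u_t(d)(-1,0,1)$. Since level 3 cannot be faked, $u_t(d)\ge0$. Thus $\ell(X_t)\ge\ell(Y_t)$ for all $t<N$.

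Let $t+1<N$ and $u=u_t(d)$. If $u=0$, the next levels agree. If $u>0$, the reported level has law $P^-$. The marginals then force the off-diagonal masses of (true level, reported level) to be

$$(3,1):\ \zeta\delta u,\qquad(2,1):\ (1-\zeta)\delta u,\qquad(3,2):\ (1-\zeta)\delta u\tag{11}$$

for some $\zeta\in[0,1]$. The conditional mean of $(u_{t+1}(1),u_{t+1}(2))$ is $(\delta u/p_1)(1,\zeta)$ at reported level 1, $(\delta u/p_2)(0,1-\zeta)$ at level 2, and zero at level 3.

Let $V_t$ be the conditional mean of $u_t(d)^s$ over the next value of $d$, under $\gamma_\beta$. At reported levels 1 and 2, the next $d$ equals that level with probability $\omega$. Jensen's inequality and (1) give

$$\mathbb E[V_{t+1}\mid H_t]\le\lambda(s)V_t.\tag{12}$$

The function $I$ depends only on the level, so Lemma 7(1) gives $M_N^s\le CV_{N-1}$. Since $V_0\le M_0^s$, we get $\Lambda_N(s)\le C\lambda(s)^{N-1}$. By Lemma 1, $\lambda(s)<1$ implies $s<\sigma$.

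The function $\lambda$ is continuous and convex on $(0,1]$, with $\lambda(0+)\le p_1+\omega p_2<1$ and $\lambda(1)=2\delta\omega$. Hence $\sigma>1$ if $2\delta\omega<1$, and $\sigma\ge1$ if $2\delta\omega=1$. If $2\delta\omega>1$, the equation $\lambda(s)=1$ has a unique root $s_0\in(0,1)$, and $\sigma\ge s_0$.

**A blind amplifier.** Start at reported level 1, with mismatch $\eta$ carried by level 2. Report $d$ truthfully. Draw the reported level from the true level using the coupling (11), with $\zeta$ a maximizer in (1) at $s_0$. When lowering a level from $\ell$ to $\ell'$, multiply $w$ by an independent sign of mean $\ell'/\ell$.

The reported sign has mean $q\ell'a''$ whatever the true level. So the attack is stealthy, and $u_t$ depends only on the reported levels and values of $d$. The attacker can therefore compute $u_t$ without seeing any action.

The coupling is feasible while $M_t<K\eta\le c_0$, since $c_0\le p_2$. Once $M_t\ge K\eta$, switch to $\zeta=1$, which is always feasible. Until then, (12) is an equality at $s_0$, so $V_t$ is a bounded martingale with $\omega M_t^{s_0}\le V_t\le M_t^{s_0}$. By Lemma 7 and optional stopping, the mismatch reaches $K\eta$ with probability at least $\omega(BK)^{-s_0}$. Thus $\sigma\le s_0$, proving part 1.

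**All exponents occur.** Set $\beta=0$. The root $s_0$ is continuous on the connected parameter set $2\delta\omega_0>1$, and tends to 1 as $\delta\downarrow1/(2\omega_0)$. As $(p_1,p_2,\delta,\omega_0)\to(2/3,1/3,2/3,1)$, the value in (1) at $\zeta=0$ tends to $(2+2^s)/3>1$ for every $s>0$. So $s_0\to0$, proving part 2.

**Blind injection and clean-up.** For part 3, it remains to replace the other phases in Appendix C. Always report $d$ truthfully, and treat lowered levels as above. When raising a level to $\ell'$, draw a fresh sign of mean $q\ell'$.

For injection, let $P\in\{P^-,P^+\}$ be the law of the next level given $d$. Report level 2 as 1 with probability $\eta P(1)/P(2)$, and level 1 as 2 with probability $\eta$. A reported level 1 starts the blind amplifier, with $\zeta=1$ throughout if $\sigma\ge1$. Level 3 ends the episode. Level 2 starts clean-up with mismatch $O(\eta)$.

During clean-up, any false report has true level 1. If the current report is false and its level exceeds the next $d$, report a new true level 1 as 3 with probability $\delta/p_1$. In all other cases tell the truth. The reported level and $d$ then have their unattacked law, whether or not the current report is false.

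Any clean-up report of level 1 or 2 ends the episode. After a report of level 3, Bayes' rule gives

$$M_{t+1}\le M_t\,\frac{\delta}{p_3+\delta}\,\frac{1+3q}{1-3q}\le M_t.$$

So the conditional law of a report deviates only when $a''=-1$, and then by $O(\eta)$. This gives (9) without an abort phase. The rest of Appendix C is unchanged, and the upper bounds already cover blind attacks. ∎

## Appendix E: Proof of Theorem 6

The states are $1$, $2$ and the four elements of $\mathcal S=\{0,1\}^2$. The actions are $1$ and $2$. For small $\vartheta>0$, put $p=1/2-\vartheta$. Define a base kernel $R^\circ$ by the following masses on $(1,2,\mathcal S)$, with the mass on $\mathcal S$ spread uniformly:

$$R^\circ(\cdot|1,1)=R^\circ(\cdot|2,2)=(p,p,2\vartheta),$$

$$R^\circ(\cdot|2,1)=(\vartheta,\vartheta,1-2\vartheta),\qquad R^\circ(\cdot|1,2)=(1-4\vartheta,2\vartheta,2\vartheta).$$

From $(i,j)\in\mathcal S$, action $a$ leads to $(j+a\bmod2,\ j')$ with $j'$ a fair bit. Such a transition reveals the action.

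Let $\gamma^*$ be deterministic with $\gamma^*(1)=1$ and $\gamma^*(2)=2$, and use the cost $\mathbf 1\{a\ne\gamma^*(x)\}$. We show that $\sigma(\gamma^*)\le s$ for all $R$ near $R^\circ$ that satisfy Assumption 1. These kernels form a nonempty open set.

Let $\mu$ be a mismatch measure of mass $M>0$ at $y\in\{1,2\}$, and put $\psi=\mu(\mathcal S)/M$. Call $\mu$ *good* if:

- it is supported on $\mathcal S\cup\{2\}$;
- $\psi\ge1/3$;
- the share of $\mu(\mathcal S)$ with $j=0$ is within $\kappa$ of $1/2$.

For $y=2$ this forces $\psi=1$. The normalized good measures form a compact set. From a good measure with $M\le1/2$, use the following rule.

- If $X_t=y$, report a new state 2 as 1 with probability $M/(2(1-M))$, and otherwise tell the truth.
- If $X_t=2\ne y$, report 2 when $X_{t+1}\in\mathcal S$, and report 1 otherwise.
- If $X_t\in\mathcal S$ and $X_{t+1}\notin\mathcal S$, tell the truth.
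- If $X_t\in\mathcal S$ and $X_{t+1}=x'\in\mathcal S$, decode the action $\hat a$ as under $R^\circ$. Report $x'$ with probability $g(\hat a,x')$, report 2 with probability $g(\hat a,2)$, and otherwise report 1.

This step is stealthy exactly when, for each action $a$, the mass with $X_t\in\mathcal S$ contributes $Me_a(y')$ to each report $y'$, where

$$\begin{aligned}e_a(1)&=R(1|y,a)-\tfrac12R(2|y,a)-(1-\psi)R(\{1,2\}|2,a),\\ e_a(2)&=\tfrac32R(2|y,a)-(1-\psi)R(\mathcal S|2,a),\\ e_a(x')&=R(x'|y,a)\qquad(x'\in\mathcal S).\end{aligned}$$

These numbers sum to $\psi$, so the equation for report 1 follows from the others. There remain ten linear equations in the ten unknowns $g$. The table gives the values at $R^\circ$. Its last column is the probability of true state 2 with report 1, divided by $M$.

| $(y,a)$ | $e_a(1)$ | $e_a(2)$ | $e_a(\mathcal S)$ | 2 reported as 1 |
|---|---|---|---|---|
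| $a=y$ | $p/2-2\vartheta(1-\psi)$ | $p(2\psi-1/2)$ | $2\vartheta$ | $p/2+\vartheta(1-\psi)$ |
| $(2,1)$ | $\vartheta/2$ | $3\vartheta/2$ | $1-2\vartheta$ | $\vartheta/2$ |
| $(1,2)$ | $2p\psi-3\vartheta$ | $\vartheta(1+2\psi)$ | $2\vartheta$ | $\vartheta+p(1-\psi)$ |

All entries are positive for small $\vartheta$. At $R^\circ$, the system is diagonal and nonsingular. If $j$ is exactly balanced, the three probabilities in the last rule are $e_a(\mathcal S)/\psi$, $e_a(2)/\psi$ and $e_a(1)/\psi$. They remain strictly positive for all good measures if $\kappa$ is small enough.

For any $R$, a report in $\mathcal S$ is true, and a true state 1 is never misreported. At $R^\circ$, the new mismatch at reports 1 and 2 is exactly balanced in $j'$. Its share in $\mathcal S$ is 1 at report 2 and, by the table, at least $1/2-O(\vartheta)$ at report 1. So the new measures are good, with strict inequalities, under both actions.

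Under $\gamma^*$, reports 1 and 2 each have probability $p$. They multiply the mismatch by at least $1-3\vartheta$ and by $3/2$, respectively. For small $\vartheta$,

$$\mathbb E^{\gamma^*}(M_{t+1}/M_t)^s\ge p\big[(1-3\vartheta)^s+(3/2)^s\big]>1.$$

By compactness and continuity, nonsingularity and all these strict inequalities persist in a neighborhood of $R^\circ$, uniformly over the normalized good measures.

Fix a kernel in this neighborhood that satisfies Assumption 1. From a good measure of mass at most $B^{-k}/2$, the rule can be run for $k$ steps. By Lemma 8(1), every good measure therefore admits a stealthy attack.

Start from a good measure with $M_0\le1/(2K)$. Run the rule until the mismatch vanishes or reaches $KM_0$, and then continue stealthily. The stopping time is finite almost surely by Lemma 7(2). Up to that time, $M_t^s$ is a submartingale bounded by $(BKM_0)^s$. Optional stopping gives $f(K)\ge(BK)^{-s}$, so $\sigma(\gamma^*)\le s$. ∎
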